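# Information Loss and Matchability under an Arbitrary Group of Shuffles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two weakly correlated graphs can be realigned after their vertices are shuffled, but two correlated binary sequences cannot be realigned after their entries are shuffled. Lyzinski attributed the difference to the structure of vertex shuffles, and conjectured that for graphs the failure of matching is dual to a loss of mutual information. We show that this duality needs very little structure. Let two binary arrays with $N$ entries and mutual information $I_0$ be misaligned by a random element of a permutation group $\Gamma$. We determine the information lost, up to a constant factor, for every group. For transitive groups with $\log|\Gamma|=o(N)$ we prove a sharp form of the duality. Our main application is to primitive groups. All of them, except the symmetric and alternating groups, have a single phase transition at $I_0=\log|\Gamma|$. Below it the surviving mutual information tends to zero, and above it matching recovers the shuffle exactly. The sharp threshold of graph matching is thus one case of a law that depends on the group only through its order. We also show that below the transition, matching raises both correlation and mutual information to their critical values, even for independent arrays.

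## 1 Introduction

Joint inference on two data sets usually requires knowing which entry of one corresponds to which entry of the other. When this correspondence is unknown, it is seldom arbitrary. The edges of a network are displaced by a relabeling of its vertices, the cells of a table by a reordering of its rows and columns, and the values of a Boolean function by a change of variables. In each case the possible misalignments form a group of permutations of the entries.

Graphs are the best understood example. Lyzinski [16] showed that dense correlated graphs on $n$ vertices become matchable when the edge correlation $\rho$ is of order $\sqrt{\log n/n}$. Well above this scale, shuffling destroys a vanishing fraction of their mutual information, and he conjectured that it destroys a constant fraction below it. For homogeneous graphs, Ganassali [10] and Wu, Xu and Yu [24, 25] then found sharp thresholds. With Gaussian weights, detection, partial recovery and exact recovery all become possible at $\rho^2=4\log n/n$. Later work treats sparse graphs [6, 7], inhomogeneous graphs [23] and collections of graphs [8].

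What is it about a graph that allows it to be unshuffled? It is observed in [16, Section 3.1.1] that the same bits cannot be realigned if they are permuted freely, so the restricted form of a vertex shuffle must matter. This leaves open which restrictions matter. One is size: identifying an element of a group $\Gamma$ takes $\log|\Gamma|$ nats, and the data supply at most the mutual information $I_0$ of the aligned pair. For dense graphs this counting bound turns out to be the true threshold. The known proofs, however, rest on the fact that the edges fixed by a vertex permutation essentially form a clique.

We study the problem for an arbitrary permutation group. Theorem 5 gives the order of the information loss for every group, and contains the conjecture of [16]. Theorem 7 is a sharp duality for transitive groups: either almost no information survives, or the data almost determine the shuffle on any given small set of entries. It follows that the counting bound is attained whenever $\log|\Gamma|=o(N)$ and $o(\log|\Gamma|)$ seeds determine the shuffle (Theorem 8). Our main result, Theorem 10, shows that it is the threshold for detection, partial recovery and exact recovery in every primitive group other than the symmetric and alternating groups. Theorem 12 describes what matching returns below the threshold.

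In place of the clique structure, we show that the fixed set of any group element lies almost entirely within the short orbits of one of a small family of subgroups. An entropy inequality then shows that, in a transitive group, aligning part of the data is never appreciably better than aligning all of it or none of it.

**Note:** Logarithms are natural. The constants $c,C>0$ may change from line to line, and unless stated otherwise depend only on the parameter $\eta$ of Definition 1. Asymptotic statements refer to arbitrary sequences of models with $N\to\infty$, and w.h.p. means with probability tending to one.

## 2 Background and Definitions

We keep the edge correlation model of [16] and replace the vertex pairs by an arbitrary finite set.

### 2.1 Correlated arrays

Let $\Omega$ be a set of $N\ge2$ *coordinates*, and let $\Gamma$ be a group of permutations of $\Omega$.

**Definition 1.** Fix $\eta\in(0,1/2]$. Random vectors $X,Y\in\{0,1\}^\Omega$ are *$\rho$-correlated arrays* if

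i. the pairs $(X_\omega,Y_\omega)$, $\omega\in\Omega$, are independent;

ii. $X_\omega$ and $Y_\omega$ are Bernoulli$(p_\omega)$ with correlation $\rho\in[0,1]$, where $p_\omega\in[\eta,1-\eta]$ is constant on each orbit of $\Gamma$.

Throughout, we write
$$I_0=I(X;Y),\qquad L=\log|\Gamma|.$$
Each coordinate contributes $\rho^2/2+O(\rho^3)$ to $I_0$, and never more than $\rho^2$.

### 2.2 Shuffled arrays

A permutation $g$ acts on arrays by $(gy)_{g\omega}=y_\omega$. Its set of fixed coordinates is $\operatorname{Fix}(g)$, and it moves $s(g)=N-|\operatorname{Fix}(g)|$ coordinates.

**Definition 2.** Let $\sigma$ be uniform on $\Gamma$ and independent of $(X,Y)$. The *shuffled pair* is $(X,W)$, where $W=\sigma Y$. The *surviving information* and the *information loss* are
$$J(\Gamma)=I(X;W),\qquad \operatorname{Loss}(\Gamma)=I_0-J(\Gamma).$$

For $T\subseteq\Omega$, let $\sigma_T$ be the restriction of $\sigma$ to $T$, and let $\Gamma_{(T)}$ be the subgroup fixing every point of $T$. If the points of $T$ are seeds, meaning that $\sigma_T$ is known, then $\Gamma_{(T)}$ is the remaining group of shuffles. The set $T$ is a *base* if $\Gamma_{(T)}$ is trivial. The smallest size of a base is denoted by $b(\Gamma)$, and always $b(\Gamma)\le\log_2|\Gamma|$.

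The group is *transitive* if it has one orbit. It is *primitive* if, in addition, it preserves no partition of $\Omega$ other than the two trivial ones. Vertex shuffles of a graph on $n\ge5$ vertices act primitively on the vertex pairs.

### 2.3 Matching and matchability

**Definition 3.** The *matching problem* is to minimize $\|X-gW\|$ over $g\in\Gamma$. The *matched array* is $\widehat Y=\hat gW$, where $\hat g$ is a uniformly chosen minimizer. The arrays are *matchable* if $\sigma^{-1}$ is the only minimizer.

For graphs these are the notions used in [16].

## 3 Information loss and matching

The surviving information and the remaining uncertainty about the shuffle are linked by an identity. All proofs are in Appendix A.

**Proposition 4.** *For every $T\subseteq\Omega$,*
$$J(\Gamma)-H(\sigma_T\mid X,W)=J(\Gamma_{(T)})-\log[\Gamma:\Gamma_{(T)}].\tag{1}$$
*In particular, $\operatorname{Loss}(\Gamma)=L-H(\sigma\mid X,W)$. As $\rho$ increases, $J(\Gamma)$ does not decrease and $H(\sigma_T\mid X,W)$ does not increase.*

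One can always pay for the location of some coordinates and give up the information in the others. Up to a constant factor, nothing better is possible.

**Theorem 5.** *For every permutation group $\Gamma$ and every $\rho$,*
$$c\Psi\le\operatorname{Loss}(\Gamma)\le\Psi,\qquad \Psi=\min_{S\subseteq\Omega}\big\{\log[\Gamma:\Gamma_{(S)}]+I(X_{S^c};Y_{S^c})\big\}.$$
*If $\Gamma$ is transitive, then $\Psi=\min\{I_0,L\}$.*

**Remark 6.** Consider the correlated stochastic blockmodel of [16], with a fixed number of blocks and fixed edge probabilities in $(0,1)$. By data processing, shuffling all $n$ vertices loses at least as much as shuffling the largest block. For the latter group, discarding the pairs not inside that block can only decrease both terms of $\Psi$, and the action on the remaining pairs is transitive. The loss is therefore at least of order $\min\{n^2\rho^2,n\log n\}$. The relative loss is then $\Theta(1)$ whenever $0<\rho=O(\sqrt{\log n/n})$, which gives Conjecture 13 of [16]. For homogeneous graphs, sharper estimates are in [24].

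### 3.1 The duality for transitive groups

Identity (1) determines the difference of two nonnegative quantities. The next theorem says that one of them is negligible.

**Theorem 7.** *For every transitive group $\Gamma$, every $\rho$ and every nonempty $T\subseteq\Omega$,*
$$\min\big\{I(X;W),\ H(\sigma_T\mid X,W)\big\}\le C\left[\Big(\frac{|T|}{L}\Big)^{1/4}+\frac LN\right]L.\tag{2}$$

By (1), the left side of (2) is exactly the error in the approximation
$$\operatorname{Loss}(\Gamma)\approx\min\big\{I_0,\ \log[\Gamma:\Gamma_{(T)}]+\operatorname{Loss}(\Gamma_{(T)})\big\}.\tag{3}$$
Given $\kappa\ge1$, choose seeds one at a time from orbits of the current stabilizer that have more than $e^\kappa$ points. This stops after at most $L/\kappa$ steps. Thus (3) reduces the loss of any transitive group to that of a subgroup whose orbits have at most $e^\kappa$ points, with error $C(\kappa^{-1/4}+L/N)L$. When there is a small base, no subgroup remains.

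**Theorem 8.** *Let $\Gamma$ be transitive, with $b(\Gamma)=o(L)$ and $L=o(N)$. Fix $\delta\in(0,1)$.*

*i. For every $\rho$, $\operatorname{Loss}(\Gamma)=\min\{I_0,L\}-o(L)$.*

*ii. If $I_0\le(1-\delta)L$, every estimator agrees with $\sigma$ on $o(N)$ coordinates in expectation.*

*iii. If $I_0\ge(1+\delta)L$, some estimator agrees with $\sigma$ on $N-o(N)$ coordinates w.h.p.*

This covers, for example, directed graphs, square tables with independently shuffled rows and columns, and translations of any finite group.

**Remark 9.** The hypothesis on the base cannot be dropped. Let $\Omega=\{0,1\}\times\mathbb Z_n^2$. Let $\Gamma$ be generated by the translations of $\mathbb Z_n^2$ and by $n$ flips, the $i$th of which exchanges $(0,i,j)$ and $(1,i,j)$ for all $j$. Then $L\sim n\log2=o(N)$ and $b(\Gamma)=n$. Take $\rho^2=\lambda/n$ with $\lambda$ a large constant, so that $I_0\ge2L$ and $J(\Gamma)\ge L$.

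Even when the translation is revealed, the flips pose $n$ independent binary tests. By Lemma 13(ii), each has Hellinger affinity at least $e^{-C\lambda}$. Hence $H(\sigma\mid X,W)$ is also of order $L$.

### 3.2 The phase transition for primitive groups

For primitive groups both sides of the transition take their strongest form.

**Theorem 10.** *Let $\Gamma$ be any primitive group other than $\operatorname{Sym}(\Omega)$ and $\operatorname{Alt}(\Omega)$, and fix $\delta\in(0,1)$. The hypotheses of Theorem 8 hold. Moreover:*

*i. If $I_0\le(1-\delta)\log|\Gamma|$, then $I(X;W)\to0$.*

*ii. If $I_0\ge(1+\delta)\log|\Gamma|$, then the arrays are matchable w.h.p.*

In case i, Pinsker's inequality shows that no test distinguishes the shuffled pair from an independent pair with a nonvanishing advantage. In case ii, any inference based on the aligned pair can be reproduced after matching. The two excluded groups are never matchable for $N\ge5$, since three entries of $Y$ are equal.

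The critical correlation is $\rho_c=\sqrt{2L/N}$. Some instances follow.

| Data | Group | $\rho_c^2$, to first order |
|---|---|---|
| Graphs | $S_n$ on pairs | $4\log n/n$ |
| $k$-uniform hypergraphs, $2\le k<n/2$ | $S_n$ on $k$-sets | $2n\log n/\binom nk$ |
| $r$-way tables, $n\ge3$, $r\ge2$ | $S_n\wr S_r$ on $[n]^r$ | $2\log(n!^r\,r!)/n^r$ |
| Boolean functions of $d$ variables | $\operatorname{AGL}(d,2)$ | $2^{1-d}d^2\log2$ |
| Signals of prime length $N$ | $\mathbb Z_N$ | $2\log N/N$ |

**Remark 11.** The threshold in the first row is that of [10, 24, 25]. Detection for hypergraphs is studied in [26], and the Gaussian analogue of the last row appears in [21].

The closest general result is the all-or-nothing criterion of Niles-Weed and Zadik [19] for Gaussian channels. In our notation it asks that at most a fraction $|\Gamma|^{-2t/(1+t)+o(1)}$ of the group fix $tN$ or more coordinates. Theorem 8 needs no such estimate, and covers groups where it fails. One is $S_n\times\mathbb Z_n$ acting on $[n]\times\mathbb Z_n$, where the fraction is $|\Gamma|^{-t+o(1)}$. This example also indicates why exact recovery needs a further hypothesis. For Gaussian tables with shuffled rows, it costs twice as much information as almost exact recovery [5].

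### 3.3 Matching in the low correlation regime

The simulations in [16, Section 4] suggest that matching two unmatchable graphs raises their sample correlation to the threshold value. The same effect underlies the phantom alignment strength conjecture [9]. It is also conjectured in [16, Section 3.2] that such a matching recovers much of the lost information. To examine both, write $p$ for the common value of $p_\omega$ and put
$$\hat\rho=\frac1{Np(1-p)}\sum_\omega(X_\omega-p)(\widehat Y_\omega-p).$$

**Theorem 12.** *Under the hypotheses of Theorem 8, for every $\rho$,*
$$\frac{\hat\rho}{\max\{\rho,\rho_c\}}\to1\ \text{ in probability},\qquad I(X;\widehat Y)=\max\{I_0,L\}+o(L).$$

Below the threshold, the matched pair therefore has more mutual information than the aligned pair had. This information is created by the optimization, and to first order independent arrays yield the same amount.

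## 4 Discussion and future work

The duality proposed in [16] is a property of permutation groups. Transitivity fixes the order of the information loss. A small base makes the transition sharp when $L=o(N)$, and primitivity makes it a transition from no information to exact recovery. Theorem 10 uses the classification of finite simple groups through three published results, stated in Section A.5. The other theorems do not use it.

Three questions remain. The first is to evaluate the term $\operatorname{Loss}(\Gamma_{(T)})$ in (3). A group with bounded orbits is a group code over bounded alphabets, and every binary linear code arises in this way. The question therefore includes a version of the problem of which symmetric codes achieve capacity [1, 14]. The second is whether the term $L/N$ can be removed from (2). When $L$ is of order $N$, we obtain only the constant factor estimate of Theorem 5. The third concerns sparse arrays, where intermediate levels of recovery occur already for graphs [6, 7]. All our results are information theoretic, and we make no claim about efficient matching.

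## A Proofs and supporting results

Put
$$\bar x_\omega=\frac{x_\omega-p_\omega}{\sqrt{p_\omega(1-p_\omega)}},\qquad \ell_S(x,y)=\prod_{\omega\in S}(1+\rho\bar x_\omega\bar y_\omega),\qquad \ell=\ell_\Omega.$$
Let $\mathbb Q$ be the law of $(X,Y)$ at $\rho=0$. With respect to $\mathbb Q$, the pair $(X,Y)$ has density $\ell$, and $(X,W)$ has density $z(x,w)=|\Gamma|^{-1}\sum_g\ell(x,gw)$. For $\mathcal E\subseteq\Gamma$ define
$$Z(\mathcal E)=\frac1{|\Gamma|}\sum_{g\in\mathcal E}\ell(X,gY).$$
Then $Z(\Gamma)=z(X,W)$ and $J(\Gamma)=\mathbb E\log Z(\Gamma)$.

If $\Gamma$ is transitive and $0<\rho<1$, then as $g$ varies, $\ell(x,gw)$ increases strictly with the number of common ones of $x$ and $gw$. Matching is then maximum likelihood, and this also holds at $\rho=1$.

We use three standard facts.

- *Shearer's inequality* [3]. If a random index set $R$ contains each index with probability $t$, the average over $R$ of $H(\xi_R\mid V)$ is at least $tH(\xi\mid V)$.
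- *Bounded differences* [18]. If $f$ is a function of $n$ independent variables, each of which can change it by at most $a$, then $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{\theta^2a^2n/8}$ for all real $\theta$.
- *Stabilizer chains.* List $T$ as $v_1,v_2,\dots$, and let $d_i$ be the size of the orbit of $v_i$ under the stabilizer of $v_1,\dots,v_{i-1}$. Then $\prod_id_i=[\Gamma:\Gamma_{(T)}]$. For $g\in\Gamma$, the image $gv_i$ has $d_i$ possible values once the earlier images are known.

### A.1 Proof of Proposition 4

For a subgroup $K$ and a set $S\subseteq\Omega$, write $J(K,S)=I(X_S;\tau Y)$, with $\tau$ uniform on $K$ and independent of $(X,Y)$. Given that the coset $\sigma K$ equals $\gamma K$, the pair $(X,\gamma^{-1}W)$ is distributed as $(X,\tau Y)$. The coset is independent of $X$, so
$$I(X_S;W,\sigma K)=J(K,S).\tag{4}$$
Knowing $\sigma\Gamma_{(T)}$ is the same as knowing $\sigma_T$. The chain rule therefore gives
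$$J(\Gamma_{(T)})=J(\Gamma)+H(\sigma_T\mid W)-H(\sigma_T\mid X,W).$$
The law of $Y$ is $\Gamma$-invariant, so $W$ is independent of $\sigma$ and $H(\sigma_T\mid W)=\log[\Gamma:\Gamma_{(T)}]$. This proves (1). Taking $T=\Omega$ gives the formula for the loss.

For $\rho'<\rho$, resample each $X_\omega$ independently with probability $1-\rho'/\rho$. This produces the model with correlation $\rho'$, and we call it *degrading* $X$. Monotonicity follows by data processing. ∎

### A.2 Proof of Theorem 5

We begin with three moment estimates. Factorization over cycles, as in the first, is standard in graph matching [4, 25].

**Lemma 13.** *There are $\rho_0>0$ and $C_1\ge1$, depending only on $\eta$, such that the following hold for $\rho\le\rho_0$ and $g\in\Gamma$.*

*i. If $U$ is $g$-invariant, then, with $O$ ranging over the cycles of $g$,*
$$\mathbb E\,\ell_U(X,gY)=\sum_{B\subseteq U:\,gB=B}\rho^{2|B|}=\prod_{O\subseteq U}(1+\rho^{2|O|})\le e^{\rho^2|\operatorname{Fix}(g)\cap U|+N\rho^4}.$$

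*ii. We have*
$$e^{-C\rho^2s(g)}\le\mathbb E\sqrt{\ell(X,gY)/\ell(X,Y)}\le e^{-(1/4-C\rho)\rho^2s(g)}.$$

*iii. Let $K\le\Gamma$, let $S$ be $K$-invariant, and put $Z_{K,S}=|K|^{-1}\sum_{h\in K}\ell_S(X,hY)$. For $\theta>0$,*
$$\mathbb EZ_{K,S}^\theta\le\exp\{\theta J(K,S)+C_1\theta^2\rho^2|S|\}.$$

*Proof.* For i, write the expectation as $\mathbb E_{\mathbb Q}[\ell_U(X,Y)\ell_U(X,gY)]$ and expand both products. The monomials in $\bar X$ and $\bar Y$ are orthonormal under $\mathbb Q$, so only the invariant sets $B$ contribute. These are the unions of cycles.

For ii, write the expectation as $\mathbb E_{\mathbb Q}\sqrt{\ell(X,Y)\ell(X,gY)}$ and average over $X$ first. Coordinate $\omega$ contributes the factor
$$f_\omega=1-\alpha_\omega\mathbf 1\{Y_\omega\ne Y_{g^{-1}\omega}\},\qquad \alpha_\omega=\frac{\rho^2}{8p_\omega(1-p_\omega)}+O(\rho^3),$$
by Taylor expansion. This gives the lower bound.

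For the upper bound, color the moved coordinates with three colors so that $\omega$ and $g\omega$ always differ. Factors of one color are independent. Hölder's inequality bounds $\mathbb E\prod f_\omega$ by $\prod(\mathbb Ef_\omega^3)^{1/3}$. At a moved coordinate the indicator has mean $2p_\omega(1-p_\omega)$, so $(\mathbb Ef_\omega^3)^{1/3}=1-\rho^2/4+O(\rho^3)$.

For iii, note that $(\tau Y)_{S^c}$ is independent of $(\tau,X_S,Y_S)$. Hence $J(K,S)=I(X_S;(\tau Y)_S)=\mathbb E\log Z_{K,S}$. Changing one pair $(X_\omega,Y_\omega)$ changes at most two factors in each summand of $Z_{K,S}$, so it changes $\log Z_{K,S}$ by $O(\rho)$. Apply bounded differences. ∎

We take $\rho_0$ small enough that $1/4-C\rho\ge1/5$ and $I_0\ge N\rho^2/4$ for $\rho\le\rho_0$.

*Proof of Theorem 5.* The upper bound follows from (1), since $J(\Gamma_{(S)})\ge I(X_S;Y_S)$.

For the lower bound, suppose first that $\rho\le\rho_0$. Following Haussler and Opper [12], compare the posterior law of $\sigma$ with the law proportional to its square root. Nonnegativity of relative entropy, Jensen's inequality and Lemma 13(ii) give
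$$H(\sigma\mid X,W)\le\mathbb E\log\sum_g\sqrt{\frac{\ell(X,gY)}{\ell(X,Y)}}\le\log\sum_ge^{-\rho^2s(g)/5}=H(\pi)-\frac{\rho^2}5\mathbb Es(\pi),$$
where $\pi\in\Gamma$ has law proportional to $e^{-\rho^2s(g)/5}$. Let
$$S=\{\omega:\mathbb P(\pi\omega\ne\omega)\le1/10\},$$
so that $\mathbb Es(\pi)\ge|S^c|/10$.

We bound $H(\pi)$ along a stabilizer chain for $S$. This adapts an entropy argument of Rao and Sprumont [20] for linear codes. A point with $d_i=1$ contributes no conditional entropy. A point with $d_i\ge2$ contributes at most
$$h(1/10)+\tfrac1{10}\log d_i\le\tfrac35\log d_i$$
by Fano's inequality, where $h$ is the binary entropy. Thus $H(\pi)\le\frac35\log[\Gamma:\Gamma_{(S)}]+\log|\Gamma_{(S)}|$, and
$$\operatorname{Loss}(\Gamma)\ge\tfrac25\log[\Gamma:\Gamma_{(S)}]+\tfrac1{50}\rho^2|S^c|\ge\Psi/50.$$
For $\rho>\rho_0$, use the first of these inequalities at $\rho_0$ together with monotonicity. This costs a factor of at most $\rho_0^{-2}$.

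Finally, let $\Gamma$ be transitive and $|S|=tN$. Every translate $\gamma S$ has $H(\sigma_{\gamma S})=\log[\Gamma:\Gamma_{(S)}]$, and Shearer's inequality shows that this is at least $tL$. The expression defining $\Psi$ is therefore at least $tL+(1-t)I_0\ge\min\{I_0,L\}$. The choices $S=\emptyset$ and $S=\Omega$ give $I_0$ and $L$. ∎

### A.3 Proof of Theorem 7

Fix $\kappa\ge1$ and $\varepsilon\in(0,1]$. For a subgroup $K$, let
$$S(K)=\{\omega:|K\omega|\le e^\kappa\}$$
be the union of its short orbits. The first lemma borrows the idea of a fingerprint from the container method [2, 13, 22].

**Lemma 14.** *Let $\Gamma$ be nontrivial and $M=\lceil4L/\varepsilon\rceil$. There are subgroups $K_A$, indexed by $A\subseteq[M]$, and a map $g\mapsto A(g)$ such that for every $g\in\Gamma$, with $A=A(g)$,*
$$g\in K_A,\qquad \log[\Gamma:K_A]\ge\kappa|A|,\qquad |\operatorname{Fix}(g)\setminus S(K_A)|\le\varepsilon N.$$
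*Moreover, $K_\emptyset=\Gamma$.*

*Proof.* Draw $\omega_1,\dots,\omega_M$ independently and uniformly from $\Omega$. Let $K_A$ be the pointwise stabilizer of $\{\omega_i:i\in A\}$. Given $g$, start with $A=\emptyset$ and scan $i=1,\dots,M$. Add $i$ to $A$ if $\omega_i$ lies in the current set $\operatorname{Fix}(g)\setminus S(K_A)$.

Only fixed points of $g$ are accepted, so $g\in K_A$. Each acceptance multiplies $[\Gamma:K_A]$ by more than $e^\kappa$. This gives the second property, and also $|A|\le L$.

Let $a_i$ be the indicator of acceptance at step $i$, and let $q_i$ be its conditional mean given the past. The variable
$$\prod_{i=1}^M\frac{e^{-a_i}}{1-(1-e^{-1})q_i}$$
has mean one. The sets $\operatorname{Fix}(g)\setminus S(K_A)$ decrease during the scan. If the third property fails, then every $q_i$ exceeds $\varepsilon$, and the product is at least $e^{-L+0.6\varepsilon M}\ge e^{1.4L}$. Failure thus has probability at most $e^{-1.4L}<1/|\Gamma|$. Some sequence therefore works for all $g$. ∎

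Write $S_A=S(K_A)$ and $t(g)=|S_{A(g)}|/N$.

**Lemma 15.** *For $\rho\le\rho_0$, $\theta\in(0,1]$ and $\mathcal E\subseteq\Gamma$,*
$$\mathbb EZ(\mathcal E)^\theta\le\sum_{A\in A(\mathcal E)}\exp\Big\{\theta\Big[J(K_A,S_A)-\log[\Gamma:K_A]+C_1\theta\rho^2|S_A|+(\varepsilon+\rho^2)N\rho^2\Big]\Big\}.\tag{5}$$

*Proof.* Since $x\mapsto x^\theta$ is subadditive, it suffices to bound $\mathbb EZ_A^\theta$, where $Z_A=Z(\{g:A(g)=A\})$. Put $K=K_A$ and $S=S_A$. Each $g$ in this sum lies in $K$, so it preserves $S$. In the factorization
$$\ell(X,gY)=\ell_S(X,gY)\,\ell_{S^c}(X,gY),$$
the first factor depends only on $(X_S,Y_S)$, and the second is independent of $(X_S,Y_S)$. At most $\varepsilon N$ fixed points of $g$ lie outside $S$. Lemma 13(i) gives
$$\mathbb E[Z_A\mid X_S,Y_S]\le e^{(\varepsilon+\rho^2)N\rho^2}\,\frac{Z_{K,S}}{[\Gamma:K]}.$$
Apply the conditional Jensen inequality and then Lemma 13(iii). ∎

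Transitivity enters through the next lemma.

**Lemma 16.** *Let $\Gamma$ be transitive, $K\le\Gamma$, $S=S(K)$ and $t=|S|/N$. For $T\subseteq\Omega$, let $D_T$ be the right side of (1). Then*
$$J(K,S)-\log[\Gamma:K]\le t\,(D_T+\kappa|T|),\tag{6}$$
$$\log[\Gamma:K]\ge t\,(L-\kappa\,b(\Gamma)).\tag{7}$$

*Proof.* Let $V=\sigma K$, so that $H(V)=\log[\Gamma:K]$. For every $\gamma\in\Gamma$, (4) and the chain rule give $J(K,S)\le I(X_S;W,\sigma_{\gamma T})+H(V\mid\sigma_{\gamma T})$. Equivalently,
$$J(K,S)-\log[\Gamma:K]\le I(X_S;W,\sigma_{\gamma T})-I(V;\sigma_{\gamma T}).$$
We average the two terms over $\gamma$.

Replacing $(X,Y,\sigma)$ by $(\gamma^{-1}X,\gamma^{-1}Y,\sigma\gamma)$ preserves the joint law and leaves $W$ unchanged. The first term therefore equals $I(X_{\gamma^{-1}S};W,\sigma_T)$. By transitivity, each coordinate lies in $\gamma^{-1}S$ for a fraction $t$ of the $\gamma$. The entries of $X$ are independent and identically distributed, so $H(X_{\gamma^{-1}S})=tH(X)$. Shearer's inequality now bounds the average of the first term by
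$$t\,I(X;W,\sigma_T)=t\,J(\Gamma_{(T)}).$$

For the second term, take a stabilizer chain $(v_i,d_i)$ for $T$. The points $\gamma v_i$ form a chain with the same $d_i$. If $\gamma v_i\in S$, then $V$ leaves at most $e^\kappa$ possible values for $\sigma\gamma v_i$. Hence
$$H(\sigma_{\gamma T}\mid V)\le\sum_i\big(\mathbf 1\{\gamma v_i\notin S\}\log d_i+\mathbf 1\{\gamma v_i\in S\}\,\kappa\big).$$
Since $H(\sigma_{\gamma T})=\sum_i\log d_i$, the average of $I(V;\sigma_{\gamma T})$ is at least
$$t\,(\log[\Gamma:\Gamma_{(T)}]-\kappa|T|).$$
This proves (6). For (7), take $T$ to be a smallest base and use $H(V)\ge I(V;\sigma_{\gamma T})$. ∎

*Proof of Theorem 7.* Put $\rho_1^2=8L/N$. The left side of (2) is at most $L$, so we may assume that $|T|\le L$ and $\rho_1\le\rho_0$. Choose
$$u=(|T|/L)^{1/4},\qquad\theta=\varepsilon=u,\qquad\kappa=u^{-3}.$$
Then $\kappa|T|=uL$ and $M\le5L/u$. Each set $A(g)$ has at most $L/\kappa$ elements. The number of these sets is at most
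$$(eM\kappa/L)^{L/\kappa}\le\exp\{u^3L\log(5e/u^4)\}\le e^{Cu^2L}.$$
For $\rho\le\rho_1$ and nonempty $\mathcal E$, (5) and (6) now give
$$\frac1u\log\mathbb EZ(\mathcal E)^u\le\max_{g\in\mathcal E}\,t(g)D_T+C\Big(u+\frac LN\Big)L.\tag{8}$$

Take $\mathcal E=\Gamma$. By Jensen's inequality, the left side is at least $J(\Gamma)$. Therefore $J(\Gamma)-\max\{0,D_T\}\le C(u+L/N)L$, and by (1) this is (2).

It remains to treat $\rho>\rho_1$. At $\rho_1$ we have $I_0\ge2L$, so $J(\Gamma)\ge L\ge H(\sigma_T\mid X,W)$. There (2) bounds the conditional entropy, which does not increase with $\rho$. ∎

### A.4 Proof of Theorem 8

Let $T$ be a smallest base, so that $D_T=I_0-L$. Part i follows from (2) and (3).

Keep the parameters of the preceding proof. Now $u\to0$, while $u^2L=\sqrt{b(\Gamma)L}\to\infty$. For $\rho\le\rho_1$ and any deterministic nonempty $\mathcal E$, (8) and Markov's inequality give
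$$\log Z(\mathcal E)\le\max_{g\in\mathcal E}\,t(g)(I_0-L)+o(L)\qquad\text{w.h.p.}\tag{9}$$
Note that $I_0<2L$ implies $\rho\le\rho_1$.

*Part ii.* Fix $a\in(0,1)$ and let $\mathcal E=\{g:|\operatorname{Fix}(g)|\ge aN\}$. Every $g\in\mathcal E$ has $t(g)\ge a-u$, so $Z(\mathcal E)\le e^{-a\delta L+o(L)}$ w.h.p. Also
$$\mathbb P(Z(\Gamma)\le x)=\mathbb E_{\mathbb Q}[z\mathbf 1\{z\le x\}]\le x.$$
Hence $Z(\mathcal E)/Z(\Gamma)\to0$ in probability.

Draw $\sigma'$ from the posterior, independently of $\sigma$ given $(X,W)$. The last ratio is the probability, given $(X,Y,\sigma)$, that $\sigma'^{-1}\sigma\in\mathcal E$. Since $a$ is arbitrary, $\sum_\omega\mathbb P(\sigma'\omega=\sigma\omega)=o(N)$. For any estimator $\hat\sigma$,
$$\mathbb P(\hat\sigma\omega=\sigma\omega)^2\le\mathbb E\sum_v\mathbb P(\sigma\omega=v\mid X,W)^2=\mathbb P(\sigma'\omega=\sigma\omega).$$
Sum over $\omega$ and apply the Cauchy–Schwarz inequality.

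*Part iii.* By degrading $X$, we may assume that $I_0=(1+\delta)L$. Then $\rho\to0$ and $N\rho^2\sim2(1+\delta)L$. We show that for each fixed $a\in(0,1)$,
$$\text{w.h.p., every }g\text{ with }\ell(X,gY)\ge\ell(X,Y)\text{ has }s(g)\le aN.\tag{10}$$
Applied to $g=\hat g\sigma$, this proves the claim for the estimator $\hat g^{-1}$.

The variable $\log\ell(X,Y)$ has mean $I_0$ and variance $O(L)$, so it equals $(1+\delta)L+o(L)$ w.h.p. Let $\mathcal E=\{g:t(g)\le1-a/4\}$. By (9), w.h.p. every $g\in\mathcal E$ satisfies
$$\log\ell(X,gY)\le L+(1-a/4)\delta L+o(L)<\log\ell(X,Y).$$

If $g\notin\mathcal E$, then (7) gives $\log|K_{A(g)}|\le aL/4+uL$. There are $e^{o(L)}$ sets $A(g)$, so $|\Gamma\setminus\mathcal E|\le e^{aL/4+o(L)}$. By Lemma 13(ii) and Markov's inequality, for large $N$,
$$\mathbb P\big(\ell(X,gY)\ge\ell(X,Y)\big)\le\exp\Big\{-\Big(1+\frac\delta2\Big)\frac{s(g)}{2N}L\Big\}.\tag{11}$$
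This is at most $e^{-aL/2}$ when $s(g)>aN$. A union bound over $\Gamma\setminus\mathcal E$ proves (10). ∎

### A.5 Proof of Theorem 10

A *Cameron group* is a group with $A_m^r\le\Gamma\le S_m\wr S_r$, acting on $r$-tuples of $k$-subsets of $[m]$, where $m\ge5$ and $1\le k\le m/2$. Thus $N=\binom mk^r$. The groups with $kr=1$ are excluded by hypothesis, so $kr\ge2$ below. We use the following results on a primitive group $\Gamma$ of degree $N$.

- **(G1)** $b(\Gamma)\le2L/\log N+24$ (Halasi, Liebeck and Maróti [11]).
- **(G2)** If $\Gamma$ does not contain $\operatorname{Alt}(\Omega)$, then $|\Gamma|<50N^{\sqrt N}$. If it is not a Cameron group, then $L=O(\log^2N)$ (Maróti [17]).
- **(G3)** If $\Gamma$ is not a Cameron group, then $s(g)\ge N/3$ for every $g\ne1$ (Liebeck and Saxl [15]).

Transitivity gives $L\ge\log N$, so $b(\Gamma)\le26L/\log N$ by (G1). By (G2), $L=O(\sqrt N\log N)$. The hypotheses of Theorem 8 follow.

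*Proof of part i.* By monotonicity, assume that $I_0=(1-\delta)L$. Then $N\rho^2\le3L$ for large $N$.

A Cameron group has $\log L=O(\log m+\log r)$, which is $o(\log N)$ if $kr\to\infty$. By (G2), we may pass to subsequences and assume one of the following cases.

- Case I: $\log L=o(\log N)$. Put $a=L^{-2}$.
- Case II: $\Gamma$ is a Cameron group, $k$ and $r$ are fixed, and $m\to\infty$. Put $a=(\log m)^{-4}$.

In both cases $a=N^{-o(1)}$ and $\rho^2=o(a)$. Let $\mathcal E=\{g:|\operatorname{Fix}(g)|\ge aN\}$ and $\theta=\delta/(12C_1)$. By Jensen's inequality and subadditivity,
$$J(\Gamma)\le\frac1\theta\log\Big(\mathbb EZ(\mathcal E)^\theta+\big(\mathbb EZ(\mathcal E^c)\big)^\theta\Big).$$
It suffices to show that $\mathbb EZ(\mathcal E)^\theta\to0$ and $\mathbb EZ(\mathcal E^c)\le1+o(1)$.

*Elements with many fixed points.* Apply Lemma 14 with $\varepsilon=\delta a/100$ and $\kappa=\delta\log N/104$, so that $\kappa b(\Gamma)\le\delta L/4$. Let $A\in A(\mathcal E)$ and $t=|S_A|/N$. Then $t\ge a/2$. In particular $A\ne\emptyset$, because $e^\kappa<N$ makes $S(\Gamma)$ empty.

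Combine (7) and the index bound in Lemma 14 with weights $1-\delta/4$ and $\delta/4$. This gives
$$\log[\Gamma:K_A]\ge(1-\delta/2)\,tL+\delta\kappa|A|/4.$$
For large $N$, the remaining terms in (5) satisfy
$$J(K_A,S_A)\le tI_0=(1-\delta)tL,\qquad C_1\theta\rho^2|S_A|\le\frac{\delta tL}4,\qquad(\varepsilon+\rho^2)N\rho^2\le\frac{\delta aL}{16}.$$
The summand indexed by $A$ is thus at most $e^{-y}N^{-\beta|A|}$, where $y=\theta\delta aL/16$ and $\beta=\theta\delta^2/416$.

Put $x=MN^{-\beta}$. Since $M=O(L/a)$, we have $x/y=O(a^{-2}N^{-\beta})\to0$. Summing over nonempty $A$ gives
$$\mathbb EZ(\mathcal E)^\theta\le e^{-y}(e^x-1)\le xe^{-y/2}\le x/y\to0.$$

*Elements with few fixed points.* In Case I, Lemma 13(i) gives $\mathbb EZ(\mathcal E^c)\le e^{O(aL)}\to1$.

In Case II, let $d=kr\ge2$, and allow constants to depend on $k$ and $r$. Then $L=O(m\log m)$ and $\rho^2=O(m^{1-d}\log m)$. By Lemma 13(i), $\mathbb EZ(\mathcal E^c)=R(\rho^2)$, where
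$$R(v)=\frac1{|\Gamma|}\sum_{g\notin\mathcal E}\ \sum_{B:\,gB=B}v^{|B|}=\sum_{j\ge0}c_jv^j.$$
By the orbit counting lemma, $c_j$ is at most the number of $\Gamma$-orbits on $j$-subsets of $\Omega$. In particular $c_0\le1$.

Let $1\le j\le j_0=m/(\log m)^2$. A $j$-subset of $\Omega$ involves at most $kj\le m-2$ points of each copy of $[m]$. Since $A_m$ is $(m-2)$-transitive, its orbit has a representative that involves only points of $[kj]$. Hence
$$c_j\rho^{2j}\le\binom{(kj)^d}{j}\rho^{2j}\le\big(C(j/m)^{d-1}\log m\big)^j\le(C/\log m)^j.$$
These terms sum to $o(1)$. By the product formula over cycles, the terms with $j>j_0$ sum to at most
$$2^{-j_0}R(2\rho^2)\le2^{-j_0}e^{2aN\rho^2+4N\rho^4}=2^{-j_0}e^{O(m/\log^3m)}\to0.$$
This proves part i. ∎

*Proof of part ii.* Matching maximizes the probability of recovering $\sigma$ exactly. By degrading, this probability is nondecreasing in $\rho$. It lies between $\mathbb P(\text{matchable})$ and $1-\frac12\mathbb P(\text{not matchable})$. We may therefore assume that $I_0=(1+\delta)L$.

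Fix $a\le1/10$, small in terms of $\delta$. By (10), it remains to exclude the $g\ne1$ with $x:=s(g)/N\le a$. By (G3), such elements exist only in Cameron groups.

Suppose such a $g$ permutes the $r$ positions of a tuple nontrivially. In a fixed tuple, one entry is then determined by another, so $g$ fixes at most $N/5$ tuples. This is impossible. Thus $g=(g_1,\dots,g_r)\in S_m^r$.

Let $g_i$ move $s_i$ points of $[m]$ and a fraction $x_i$ of the $k$-sets. Then $1-x=\prod_i(1-x_i)$, so
$$x_i\le a,\qquad\sum_ix_i\le-\log(1-x)\le\frac{x}{1-a}.$$

Fix $i$ with $s_i>0$. Call a set $U$ of points moved by $g_i$ *linked* if each $v\in U$ has $g_iv\in U$ or $g_i^{-1}v\in U$. A $k$-set that meets a linked set in exactly one point is moved by $g_i$. With $y=k|U|/m$, this gives
$$x_i\ge y\Big(1-(|U|-1)\frac{k-1}{m-1}\Big)\ge y(1-y).$$
The first inequality, with $|U|=2$ and $k\le m/2$, shows that $k/m\le a$. In particular $m\ge1/a$.

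By following the cycles of $g_i$, we can pass from $\emptyset$ to the set of all moved points through linked sets, adding at most two points at a time. Each step increases $y$ by at most $2a$. No value $y\in(2a,4a]$ can occur, since it would give $y(1-y)>a$. Hence $ks_i/m\le2a$, and $x_i\ge(1-2a)ks_i/m$. With $q=\sum_is_i$, we obtain
$$x\ge(1-3a)\,kq/m.$$

We have $L\ge r\log(m!/2)\ge rm(\log m-1)$. Since $kr\ge2$, we also have
$$\frac{kr}2(\log m+1)\ge\log m+\frac r2\ge\log(rm).$$
The exponent in (11) is therefore at least, in absolute value,
$$\Big(1+\frac\delta2\Big)(1-3a)\,\frac{\log m-1}{\log m+1}\;q\log(rm)\ge\Big(1+\frac\delta4\Big)q\log(rm),$$
where we used $m\ge1/a$ and the choice of $a$.

At most $\binom{rm}q q!\le(rm)^q$ elements have a given value of $q$. The total failure probability is at most $\sum_{q\ge2}(rm)^{-\delta q/4}$. This tends to zero because $rm\ge\log_2N$. ∎

### A.6 Proof of Theorem 12

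*The matched correlation.* We have $N\hat\rho=\max_g\langle\bar X,g\bar Y\rangle$, and changing one pair $(X_\omega,Y_\omega)$ changes this by $O(1)$. The fluctuations of $\hat\rho$ are thus of order at most $N^{-1/2}=o(\rho_c)$. It suffices to study $\mu(\rho)=\mathbb E\hat\rho$.

The choice $g=1$ gives $\mu(\rho)\ge\rho$. At $\rho=0$, Jensen's inequality gives
$$e^{\rho_cN\mu(0)}\le\sum_g\mathbb E_{\mathbb Q}\,e^{\rho_c\langle\bar X,g\bar Y\rangle}=e^{L+(1+o(1))N\rho_c^2/2},$$
so $\mu(0)\le(1+o(1))\rho_c$.

For $\rho\le\rho_c$, Theorem 8(i) gives $J(\Gamma)=o(L)$. This is the relative entropy of the law of $(X,W)$ with respect to $\mathbb Q$, and $\hat\rho$ is a function of $(X,W)$. The variational formula for relative entropy and bounded differences under $\mathbb Q$ yield
$$|\mu(\rho)-\mu(0)|\le C\sqrt{J(\Gamma)/N}=o(\rho_c).$$
Since $\mu(\rho_c)\ge\rho_c$, it follows that $\mu(\rho)\sim\rho_c$ for all $\rho\le\rho_c$.

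For $\rho>\rho_c$, degrade $X$ to an array $X'$ with correlation $\rho_c$. Then $\mathbb E[\bar X'\mid X,Y]=(\rho_c/\rho)\bar X$, so convexity of the maximum gives $\mu(\rho_c)\ge(\rho_c/\rho)\mu(\rho)$. Hence $\mu(\rho)\sim\rho$.

*The matched information.* Let $\nu$ be the number of minimizers in Definition 3. Let $\mathcal O=\Gamma Y$ be the orbit of $Y$, and let $\Gamma_Y$ be its stabilizer. The law of $\widehat Y$ is $\Gamma$-invariant, so given $\mathcal O$ it is uniform on $|\Gamma|/|\Gamma_Y|$ arrays. In particular, $\widehat Y$ has the law of $Y$. Given $\mathcal O$ and $X$, it is uniform on $\nu/|\Gamma_Y|$ arrays. Since $I(X;\mathcal O)=J(\Gamma)$, the chain rule gives
$$I(X;\widehat Y)=J(\Gamma)+L-\mathbb E\log\nu.$$
By Theorem 8(i), it remains to show that $\mathbb E\log\nu=o(L)$.

If $\rho\ge\rho_c$, every atom of the posterior has mass at most $1/\nu$. Thus $\mathbb E\log\nu\le H(\sigma\mid X,W)$, which is $o(L)$ by Proposition 4 and Theorem 8(i).

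If $\rho<\rho_c$, let $\ell_c$ and $z_c$ be the functions $\ell$ and $z$ with parameter $\rho_c$. All minimizers have the same value of $\ell_c$, so
$$\nu\,\ell_c(X,\widehat Y)\le|\Gamma|\,z_c(X,W).$$
Nonnegativity of relative entropy gives $\mathbb E\log z_c(X,W)\le J(\Gamma)=o(L)$. At a uniformly chosen coordinate, $(X_\omega,\widehat Y_\omega)$ is a pair of Bernoulli$(p)$ variables with correlation $\mu(\rho)\sim\rho_c$. Taylor expansion gives
$$\mathbb E\log\ell_c(X,\widehat Y)=N\big(\rho_c\,\mu(\rho)-\rho_c^2/2+O(\rho_c^3)\big)=(1+o(1))L.$$
Hence $\mathbb E\log\nu=o(L)$. ∎
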